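# Sharp Limits for the Functional Equations of Undiscounted Markov Renewal Programming without Property A

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Schweitzer and Federgruen showed that the functional equations of undiscounted Markov renewal programming have a unique gain vector and a connected solution set. They assume that no subchain charges holding time to states outside itself ("property A"). We determine how far this assumption can be relaxed.

Let θ be the largest fraction of its time that a subchain charges outside itself. Existence and uniqueness of the gain persist for θ < 1/2 and can fail at θ = 1/2. A non-empty solution set remains connected for θ ≤ 1/2. For θ arbitrarily little above 1/2, the set of gain vectors can be homeomorphic to any finite union of closed convex polyhedra. In that range solvability is NP-complete, even if only two states violate property A.

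For generic rewards, unrestricted θ and M state-alternative pairs, the largest possible number of gain vectors is exactly $2^{M/2}-1$ for even M and $2^{(M-1)/2}$ for odd M. The proof rests on an upper bound for the number of fully coloured vertices of a polyhedron.

KEY WORDS & PHRASES: *Markov renewal programs, functional equations, gain vectors, complementarity, upper bound theorem*

## I. INTRODUCTION

We consider the system

$$g_i=\max_{k\in K(i)}P_i^kg,\qquad i=1,\dots,N,\tag{1.1}$$

$$v_i=\max_{k\in L(i,g)}\,[\,q_i^k-H_i^kg+P_i^kv\,],\qquad i=1,\dots,N,\tag{1.2}$$

where $L(i,g)$ is the set of maximizers in (1.1). The sets $K(i)$ are finite, each $P_i^k$ is a probability row vector, and each $H_i^k$ is a non-negative row vector with positive sum. Let $\mathcal S$ be the set of solutions $(g,v)$, let $G$ be the set of *gain vectors* $g$ occurring in $\mathcal S$, and let $M=\sum_i|K(i)|$.

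SCHWEITZER & FEDERGRUEN [15] studied these equations under *property A*: if $C$ is a subchain (recurrent class) of a pure policy $f$, then $H_{ij}^{f(i)}=0$ for $i\in C$, $j\notin C$. They proved that $G$ consists of the maximal gain vector alone, and that $\mathcal S$ is connected with an explicit number $n^*$ of degrees of freedom. Ordinary Markov renewal programs have property A. Without it, the same equations also describe discounted games with alternating moves (remark 1).

Our aim is to find how much of the theory survives without property A. If $\pi$ is the equilibrium distribution of $f$ on $C$, define the *leakage* of this subchain as

$$\sum_{i\in C}\pi_i\sum_{j\notin C}H_{ij}^{f(i)}\Big/\sum_{i\in C}\pi_i\sum_{j=1}^NH_{ij}^{f(i)}.\tag{1.3}$$

Let $\theta$ be the largest leakage. Property A says that $\theta=0$. The conclusions of [15] turn out to have three different ranges of validity.

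| Conclusion | Holds whenever | Can fail with |
|---|---|---|
| $g$ is the maximum of the gains of the pure policies | $\theta=0$ | arbitrarily small $\theta>0$ |
| there is exactly one gain vector | $\theta<1/2$ | $\theta=1/2$ |
| $\mathcal S$ is empty or connected | $\theta\le1/2$ | $\theta$ arbitrarily close to $1/2$ |

Just above 1/2, the only restriction on the topological type of $G$ is that it be a finite union of closed convex polyhedra. A quantitative restriction does survive for all $\theta$. For generic rewards, the number of gain vectors, and of components of $\mathcal S$, is at most $2^{M/2}-1$ for even $M$ and $2^{(M-1)/2}$ for odd $M$. Both bounds are attained. With $m\ge2$ alternatives per state there are generically at most $(4m-4)^{N/2}$ gain vectors, although there are $m^N$ pure policies.

The extensions and applications of [15] in AKIAN & GAUBERT [1], AKIAN, GAUBERT & HOCHART [2] and WAN, YU & SUTTON [18] concern order-preserving operators. Leakage destroys monotonicity, since raising one gain lowers another.

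When all states are absorbing, (1.2) is a vertical complementarity problem (cf. COTTLE & DANTZIG [6]). In that setting uniqueness under diagonal dominance is classical, and NP-completeness for unrestricted matrices is due to CHUNG [5]. Our positive results allow arbitrary transitions, for which (1.2) is discontinuous in $g$.

The counting bound appears to be new even in the absorbing case. There, counting policies gives $3^{M/3}$, and the upper bound theorem of McMULLEN [11] gives roughly $(2em)^{N/2}$ for large $m$ and $N$. For properly coloured simplicial polytopes, the bound of lemma 5.1 follows from the theory of balanced complexes (STANLEY [16]), but we need it for arbitrary colourings. Related sums count the regions of a maxout layer in MONTÚFAR, REN & ZHANG [13].

Section II characterizes $G$. Section III treats leakage up to 1/2, and section IV leakage above 1/2. In section V the gain vectors are counted.

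## II. NOTATIONS AND PRELIMINARIES

All policies are pure. We write $P(f)$ for the transition matrix of $f$ and $\Pi(f)$ for its Cesàro limit. The norm is the maximum norm.

The letter $c$ denotes a subchain $C$ of some policy $f$, together with the alternatives used on it. With $\pi$ as in (1.3), put

$$q_c=\sum_{i\in C}\pi_iq_i^{f(i)},\qquad H_c=\sum_{i\in C}\pi_iH_i^{f(i)},\qquad \lambda_c(g)=q_c-H_cg .$$

From [15] we use only the discrete time case of theorems 3.1 and 4.2:

**(F)** *The system $v_i=\max_k[r_i^k+P_i^kv]$ is solvable if and only if every subchain has mean reward at most 0 and some policy has only subchains of mean reward 0. Its solution set is then connected.*

A non-empty set $E$ of states is an *end component* (DE ALFARO [3]) if every $i\in E$ has an alternative that stays in $E$ with probability one, and the transitions of all such alternatives make $E$ strongly connected. Subchains are end components, and so is the union of two intersecting end components. Hence the maximal end components, which we call *blocks*, are disjoint.

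A pair $(i,k)$ is *internal* if $i$ lies in a block and $P_i^k$ is concentrated on that block. Otherwise it is *external*. Subchains use internal pairs only.

A vector $g$ is *excessive* if $g_i\ge P_i^kg$ for all pairs. Such a vector is constant on each end component $E$, because the set of its minimizers in $E$ is closed under the alternatives that stay in $E$. It also satisfies $g\ge\Pi(f)g$ for every $f$.

LEMMA 2.1. *(Characterization of G.) We have $g\in G$ if and only if*

(1) *$g$ is excessive,*

(2) *$\lambda_c(g)\le0$ for all $c$, and*

(3) *some policy $f$ has $P(f)g=g$ and $\lambda_c(g)=0$ on all its subchains.*

*For $g\in G$, the set $V(g)=\{v\mid(g,v)\in\mathcal S\}$ is connected.*

PROOF. Both sides of the equivalence imply (1.1), so assume (1.1). Then $g$ is constant on every subchain, so every subchain uses alternatives from the sets $L(i,g)$ only. Apply (F) to these sets, with rewards $r_i^k=q_i^k-H_i^kg$. □

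Thus each $V(g)$ is the solution set of an ordinary discrete time model, and has the $n^*$ degrees of freedom that [15] assigns to that model. The new phenomena all lie in $G$.

LEMMA 2.2. *$G$ is a finite union of closed convex polyhedra. The projection $\mathcal S\to G$ induces a bijection between connected components.*

PROOF. For a policy $f$, let $\mathcal S_f$ be the polyhedron defined by

$$g_i\ge P_i^kg,\qquad v_i\ge q_i^k-H_i^kg+P_i^kv\qquad\text{for all }(i,k),$$

with equality in both when $k=f(i)$. Clearly $\mathcal S_f\subseteq\mathcal S$.

Let $(g,v)\in\mathcal S$, and let $f$ attain the maxima in (1.2). As in DENARDO & FOX [8], replace $v$ by $v+ag$. This adds $a(g_i-P_i^kg)$ to the slack of the second inequality, so $(g,v+ag)\in\mathcal S_f$ for large $a$. Hence $G$ is the union of the projections $G_f$ of the $\mathcal S_f$.

The part of $\mathcal S$ above $G_f$ is connected, since each of its fibres is connected and meets the convex set $\mathcal S_f$. A component of $G$ is a union of sets $G_f$ with a connected intersection graph, so its preimage is connected. Conversely, the projection of a connected set is connected. □

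Several examples below are *absorbing*, meaning that $P_{ii}^k=1$ for all pairs. In that case $v$ is arbitrary and the equations reduce to

$$\min_{k\in K(i)}\,(H_i^kg-q_i^k)=0,\qquad i=1,\dots,N.\tag{2.1}$$

## III. LEAKAGE UP TO ONE HALF

Assume $\theta<1$ and put $\beta=\theta/(1-\theta)$. Then $h_c=\sum_{j\in C}H_{cj}$ is positive, and

$$\gamma_c(x)=\frac1{h_c}\Big(q_c-\sum_{j\notin C}H_{cj}x_j\Big)$$

has Lipschitz constant at most $\beta$.

Call $y$ *$x$-admissible* if it is excessive and $y_i\ge\gamma_c(x)$ for all $c$ and all $i\in C$. Large constant vectors are admissible. Every admissible $y$ satisfies $y\ge\Pi(f)y\ge\min_c\gamma_c(x)$. The componentwise infimum of the admissible vectors is therefore finite, and it is again admissible. Denote it by $\Psi(x)$. This adapts the description of the gain as a least superharmonic vector (cf. HORDIJK & KALLENBERG [9]).

LEMMA 3.1. *If $\theta<1$, then $\|\Psi(x)-\Psi(x')\|\le\beta\|x-x'\|$, and $G$ is the set of fixed points of $\Psi$.*

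PROOF. Adding the constant $\beta\|x-x'\|$ to an $x$-admissible vector gives an $x'$-admissible one. This proves the inequality.

For excessive $g$ and $i\in C$ we have

$$\lambda_c(g)=h_c\,(\gamma_c(g)-g_i).\tag{3.1}$$

So conditions (1) and (2) of lemma 2.1 together say that $g$ is $g$-admissible.

Let $g\in G$, with $f$ as in (3). By (3.1), every $g$-admissible $y$ is at least $g$ on the subchains of $f$. Hence $y\ge\Pi(f)y\ge\Pi(f)g=g$, and $\Psi(g)=g$.

Conversely, let $\Psi(g)=g$. Only (3) needs proof. Call a pair *tight* if $g_i=P_i^kg$, and let $Z$ be the union of the subchains with $\lambda_c(g)=0$. Let $W$ be the set of states outside $Z$ from which no path of tight transitions leads to $Z$.

Tight pairs at states of $W$ stay in $W$, and all other admissibility constraints at these states are strict. Lowering $g$ on $W$ by a small constant therefore preserves $g$-admissibility. By minimality, $W$ is empty.

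Now choose a maximal family of disjoint subchains with $\lambda_c(g)=0$, and let $Z'$ be its union. Every other such subchain meets $Z'$ and uses tight pairs. So every state has a tight path to $Z'$. Let $f$ follow the chosen subchains on $Z'$, and elsewhere use a tight alternative that begins a shortest such path. The subchains of $f$ are exactly the chosen ones, which proves (3). □

THEOREM 3.2. *(Existence, Uniqueness and Connectedness.)*

(a) *If $\theta<1/2$, there is exactly one gain vector, and $\mathcal S$ is connected.*

(b) *The same holds if $\theta<1$ and all subchains with positive leakage lie in one block.*

(c) *If $\theta=1/2$ and $\mathcal S\ne\emptyset$, then $G$ is contractible and $\mathcal S$ is connected.*

PROOF. In each case the assertion about $\mathcal S$ follows from lemma 2.2.

(a) Here $\beta<1$, so $\Psi$ is a contraction.

(b) Let $E$ be that block and put $\tau(x)=\max_{C\subseteq E}\gamma_c(x)$. The other $\gamma_c$ are constants, and excessive vectors are constant on $E$. Hence $\Psi(x)=\psi(\tau(x))$, where $\psi(t)$ is the least excessive vector that satisfies the constant constraints and is at least $t$ on $E$.

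The map $\psi$ is non-decreasing and 1-Lipschitz. The map $\tau$ is continuous and non-increasing, because $H\ge0$. So $\tau\circ\psi$ has exactly one fixed point in $\mathbb R$, and therefore $\psi\circ\tau$ has exactly one in $\mathbb R^N$.

(c) Here $\Psi$ is non-expansive. By BRUCK [4], the fixed point set of a non-expansive self-map of a finite-dimensional normed space is a retract of that space whenever it is non-empty. □

EXAMPLE 1. For any $b>0$, consider the absorbing system $g_1+bg_2=0$, $\min(g_2,g_2-1)=0$. It has $\theta=b/(1+b)$ and the gain vector $(-b,1)$. The evaluation equations of the other policy give $(0,0)$. So no positive bound on $\theta$ preserves the maximal-gain formula.

EXAMPLE 2. The absorbing system $g_1+g_2=q_1$, $g_1+g_2=q_2$ has $\theta=1/2$ and two leaking blocks. It has either no gain vector or a line of them. Thus neither the constant in (a) nor the number of blocks in (b) can be improved.

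EXAMPLE 3. At $\theta=1/2$ the set $G$ can branch. Take eight absorbing states with gains $x_s,x_s',p_s,w_s$ ($s=1,2$) and equations

$$x_s'=-x_s,\quad p_s=\max(-x_s,-x_s'),\quad w_s=\max(-x_s,-p_{3-s}),\quad x_s=\max(-w_s,-p_{3-s}).$$

The first two give $p_s=|x_s|$, and the last two then amount to $|x_s|\le p_{3-s}$. So $G$ is homeomorphic to the cross $|x_1|=|x_2|$.

REMARK 1. In a zero-sum stochastic game with alternating moves and discount factor $b<1$, the value to the player about to move satisfies $g_i=\max_k[q_i^k-b\sum_{j\ne i}p_{ij}^kg_j]$. This is (2.1) with $\theta=b/(1+b)$. Part (a) thus covers both these games and multichain Markov renewal programs.

REMARK 2. The proofs of (a) and (c) also work for $H$ of arbitrary sign. One requires $h_c>0$ and replaces the conditions on $\theta$ by $\beta<1$ and $\beta=1$, where now $\beta=\max_c\sum_{j\notin C}|H_{cj}|/h_c$. In particular, $\beta<1$ whenever all rows $P_i^k-\varepsilon H_i^k$ are non-negative with sum less than 1 for small $\varepsilon>0$. These are the weakly coupled discounted models (cf. DELEBECQUE & QUADRAT [7]).

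## IV. LEAKAGE ABOVE ONE HALF

A *max-circuit* has real inputs $x_1,\dots,x_d$ and a sequence of gates. Each gate is the maximum of one or two affine functions of the inputs and the earlier gates. The value of the last gate is written $F(x)$.

LEMMA 4.1. *Given a max-circuit and $0<\varepsilon\le1$, there is a system (1.1)–(1.2) with $\theta\le\frac12+\varepsilon$ for which $G$ is homeomorphic to $\{x\mid F(x)=0\}$. It has $2d+2$ states with one alternative, and one further state per gate, with one alternative per affine function. In all but $2d$ states, $H_{ij}^k=\delta_{ij}$. For rational data the construction takes polynomial time.*

PROOF. States $1,\dots,2d+2$ are absorbing. Number the gates $i=2d+3,\dots,N$, and let $\ell_i^k$ be their affine functions. Let $\Lambda\ge1$ bound the sum of the absolute coefficients of each $\ell_i^k$, including its constant term. Put $\rho=1/(N\Lambda)$ and $\eta=\varepsilon/N$.

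Write $\bar g_i$ for the mean of $g_1,\dots,g_{i-1}$, and introduce the linear forms

$$u=g_2-g_1,\qquad x_s=g_{2s+2}-g_{2s+1},\qquad z_i=\rho^{-i}(g_i-\bar g_i).$$

In $\ell_i^k$, substitute $u$ for the constant 1, $x_s$ for the inputs, and $z_j$ for the earlier gates. Then $\rho^i\ell_i^k$ becomes a linear form in $g_1,\dots,g_{i-1}$. Its coefficients sum to zero and have absolute value at most $\Lambda\rho=1/N$. Hence

$$P_i^kg=\bar g_i+\rho^i\ell_i^k$$

defines a probability vector. Equation (1.1) at state $i$ reads $z_i=\max_k\ell_i^k$.

Let $q_2=1$, and let all other rewards be 0. Take $H_{ij}^k=\delta_{ij}$ in states 1, 2 and in the gate states. For $s=1,\dots,d$ put

$$H_{2s+1}\,g=g_{2s+1}+g_{2s+2}+\eta\sum_jg_j,\qquad H_{2s+2}\,g=H_{2s+1}\,g+\eta\,(g_N-\bar g_N).$$

These rows are non-negative, with diagonal entry at least 1 and off-diagonal sum at most $1+2\varepsilon$. Gate states move to lower-numbered states, so the only subchains are the absorbing states. Therefore $\theta\le(1+2\varepsilon)/(2+2\varepsilon)\le\frac12+\varepsilon$.

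By lemma 2.1, $g\in G$ exactly when the following hold:

- $g_1=0$ and $g_2=1$;
- the $z_i$ are the gate values at $x$, and $z_N=0$;
- the midpoints $y_s=(g_{2s+1}+g_{2s+2})/2$ satisfy $y_s=-\frac\eta2\sum_jg_j$.

Given $g_1$ and $g_2$, the vector $g$ is an affine function of $(x,y,z)$. It is 1-Lipschitz in $y$, because $g_i=\bar g_i+\rho^iz_i$. The last condition is thus a fixed point equation for an affine contraction in $y$, of modulus at most $\varepsilon/2$. It has a unique solution, which is affine in $(x,z)$. So $g\mapsto x$ is the required homeomorphism. □

Parts (b) and (c) below use repeated folding of a line, a familiar device (cf. MONTÚFAR et al. [12] and, for Markov decision processes, KAUL & VÉGH [10]).

THEOREM 4.2. *(Universality and Hardness.) Fix a rational $\varepsilon\in(0,1]$. The following hold within the class of systems having $\theta\le\frac12+\varepsilon$ and at most two alternatives per state.*

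(a) *Every finite union of closed convex polyhedra is homeomorphic to some $G$.*

(b) *For every $M\ge6$, some system with $M$ pairs and only two states violating property A has $2^{\lfloor M/2\rfloor-2}$ gain vectors. This number is unchanged by small changes of $q$.*

(c) *Deciding solvability for rational data is NP-complete, even if only two states violate property A.*

PROOF.

(a) Write the set as $\bigcup_a\{x\mid\ell_{ab}(x)\le0\text{ for all }b\}$. It is the zero set of

$$F=\max_a\big(-\max(0,\max_b\ell_{ab})\big),$$

which a max-circuit computes. Apply lemma 4.1.

(b) Let $n=\lfloor M/2\rfloor-2$. Take one input $\xi_0$ and the gates

$$\xi_j=\max(2\xi_{j-1}-1,\,-2\xi_{j-1}-1),\qquad j=1,\dots,n.\tag{4.1}$$

Under $\xi\mapsto2|\xi|-1$, every point of $(-1,1)$ has exactly two preimages. They are non-zero, have opposite signs, and lie in $(-1,1)$. Hence $\xi_n=0$ has $2^n$ solutions, one for each sign pattern of $(\xi_0,\dots,\xi_{n-1})$.

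Lemma 4.1 gives a system with $2n+4$ pairs. If $M$ is odd, add an isolated absorbing state without leakage. A small change of $q$ moves the constant $u$ slightly from 1, moves the required output slightly from 0, and adds a constant to the midpoint equation. None of this changes the count.

(c) For membership in NP, guess $f$ and test whether the polyhedron $\mathcal S_f$ of lemma 2.2 is non-empty.

For hardness, take a 3-CNF formula in $n$ variables. Start with (4.1), and represent variable $j$ by $\xi_{j-1}$ and its negation by $-\xi_{j-1}$. Let $\zeta_a$ be the maximum of the literals of clause $a$, and put

$$F=\max\big(|\xi_n|,\ \max_a(-\zeta_a)\big).$$

Then $F=0$ exactly when $\xi_n=0$ and the resulting sign pattern satisfies every clause. Apply lemma 4.1 with $d=1$. □

## V. THE NUMBER OF GAIN VECTORS

In this section $\theta$ is unrestricted. Put $m_i=|K(i)|$ and $I=\{i\mid m_i\ge2\}$. For $J\subseteq I$ let $a(J)=\prod_{i\in J}(m_i-1)$, and define

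$$B=\sum_{J\subseteq I}\min\{a(J),\,a(I\setminus J)\}.\tag{5.1}$$

Let $s_i^k$, for $1\le i\le N$ and $k\in K(i)$, be affine functions on an $N$-dimensional real vector space. We regard $i$ as the colour of $s_i^k$. A point $x$ is a *full vertex* if

- all $s_i^k(x)$ are non-negative,
- exactly one function of each colour vanishes at $x$, and
- these $N$ functions have linearly independent linear parts.

The vanishing functions define a policy $f_x$, which determines $x$.

LEMMA 5.1. *(Upper Bound for Full Vertices.)*

(a) *There are at most $B$ full vertices.*

(b) *Suppose all $m_i=2$, and there is a direction $e\ne0$ along which no $s_i^k$ decreases. Then there are fewer than $2^N$ full vertices.*

PROOF. As in proofs of the upper bound theorem [11], choose a linear function $\varphi$ that takes distinct values at the full vertices. For a full vertex $x$ there are numbers $\mu_i$ such that

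$$\varphi(x')-\varphi(x)=\sum_i\mu_i\,s_i^{f_x(i)}(x')\qquad\text{for all }x'.\tag{5.2}$$

Put $U(x)=\{i\in I\mid\mu_i>0\}$. If $x'$ is another full vertex, the terms with $i\notin I$ vanish. Consequently

$$f_{x'}=f_x\text{ on }U(x)\ \Longrightarrow\ \varphi(x')<\varphi(x),\tag{5.3}$$

$$f_{x'}=f_x\text{ on }I\setminus U(x)\ \Longrightarrow\ \varphi(x')>\varphi(x).\tag{5.4}$$

(a) Let $\mathcal A=\{J\mid a(J)\le a(I\setminus J)\}$ and $\mathcal A'=\{J\mid a(J)<a(I\setminus J)\}$. Both families are closed under taking subsets.

To a full vertex $x$ assign the following function on the set of all policies, where brackets denote indicators:

$$\chi_x(f)=\prod_{i\in U(x)}[f(i)=f_x(i)].$$

Order the full vertices by $\varphi$. By (5.3), the matrix $(\chi_x(f_{x'}))$ is triangular with unit diagonal. So the $\chi_x$ are linearly independent.

Fix one alternative $k_i^0$ in each state, and substitute $[f(i)=k_i^0]=1-\sum_{k\ne k_i^0}[f(i)=k]$. If $U(x)\in\mathcal A$, this expresses $\chi_x$ as a linear combination of the products

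$$\prod_{i\in J}[f(i)=k_i],\qquad J\in\mathcal A,\quad k_i\ne k_i^0 .$$

There are $\sum_{J\in\mathcal A}a(J)$ such products, so at most that many full vertices have $U(x)\in\mathcal A$.

Every other full vertex has $I\setminus U(x)\in\mathcal A'$. The same argument with (5.4) bounds their number by $\sum_{J\in\mathcal A'}a(J)$. The two sums add up to $B$.

(b) Choose $\varphi$ so that also $\varphi(e)>0$. Suppose all $2^N$ policies occur, and let $x$ be the full vertex with the largest value of $\varphi$. Taking $x'=x+e$ in (5.2) shows that $U(x)$ contains some $i$. By (5.4), the full vertex whose policy differs from $f_x$ only at $i$ has a larger value of $\varphi$. This is a contradiction. □

Two obstacles prevent a direct application to (1.1)–(1.2). There are $2N$ unknowns but only $N$ colours. Moreover, (1.1) does not contain $q$, so perturbing $q$ need not break its ties. The next lemma removes both obstacles. For given $P$ and $H$, *generic* means outside a suitable finite union of hyperplanes in the space of rewards.

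LEMMA 5.2. *For generic $q$, the set $G$ is finite, and there is a family $(s_i^k)$ in dimension $N$ with at least $|G|$ full vertices. This family has a direction $e\ne0$ along which no $s_i^k$ decreases.*

PROOF. *Step 1: enlarging the system.* Call the blocks, and the single states outside blocks, *nodes*. All vectors $g$ below are constant on nodes. For a block $E$ put $\lambda_E(g)=\max_{C\subseteq E}\lambda_c(g)$. Give each external pair a new parameter $b_i^k$, and consider, for every node $E$, the equation

$$g_E=\max\Big(g_E+\lambda_E(g),\ \max_{i\in E,\ (i,k)\text{ external}}[\,b_i^k+P_i^kg\,]\Big).\tag{5.5}$$

The first term is omitted if $E$ is not a block, and an empty maximum is $-\infty$.

Every $g\in G$ solves (5.5) with $b=0$. Indeed, by lemma 2.1 no term exceeds $g_E$. The policy $f$ of that lemma either uses an external pair in $E$ or has a subchain in $E$, and either case gives equality.

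*Step 2: solutions persist under perturbation.* Replace the first term in (5.5) by an independent number $\gamma_E$. The result is the optimality equation of a stopping problem on the nodes.

Every policy of this problem stops with probability one. Otherwise some set of nodes would be closed and irreducible under external pairs. Its union would be an end component, hence a single block, and the pair chosen there would be internal.

By the theory of transient models (VEINOTT [17]), the stopping equations have a unique solution $g(\gamma,b)$, which is a maximum of finitely many linear functions. The substitution $\gamma_E=g_E+\lambda_E(g)$ therefore puts the solutions of (5.5) in bijection with the zeros $\gamma$ of the continuous piecewise linear map

$$\Phi_E(\gamma;q,b)=\lambda_E(g(\gamma,b))+g_E(\gamma,b)-\gamma_E,\qquad E\text{ a block}.$$

Change coordinates in $q$ as follows. Let $t_E$ be the reward of one chosen internal pair of $E$. Let $q'$ list the external rewards and the differences between the other internal rewards and their $t_E$. Then $\Phi(\gamma;q,0)=t+\Phi_0(\gamma,q')$ for a piecewise linear $\Phi_0$.

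The map $(\gamma,q')\mapsto(-\Phi_0(\gamma,q'),q')$ of $\mathbb R^M$ into itself has finitely many linear pieces. Their boundaries, and the pieces on which it is singular, are mapped into finitely many hyperplanes. Let $q=(t,q')$ avoid these hyperplanes. Then $\Phi(\cdot\,;q,0)$ has finitely many zeros, and is affine and non-singular near each of them.

In particular $G$ is finite. By Brouwer's theorem each zero persists under small perturbations. Thus (5.5) has at least $|G|$ solutions for all $(\tilde q,b)$ near $(q,0)$.

*Step 3: lifting solutions to full vertices.* Fix a root state in each block. Consider the space of pairs $(g,v)$, where $g$ is constant on nodes, and $v$ is defined on the union of the blocks and vanishes at the roots. A block $E$ contributes $1+(|E|-1)$ dimensions, so the total dimension is $N$. Define

$$s_i^k=\begin{cases}v_i-P_i^kv+H_i^kg-\tilde q_i^k&\text{if }(i,k)\text{ is internal},\\[2pt] g_i-P_i^kg-b_i^k&\text{if }(i,k)\text{ is external}.\end{cases}$$

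None of these functions decreases along $e=(\mathbf 1,0)$.

Each function has its own constant term. If functions with dependent linear parts vanish at a common point, their constants satisfy a non-trivial linear relation. We can therefore choose $(\tilde q,b)$ near $(q,0)$ so that this never happens.

Let $g$ solve (5.5) for these data. On a block $E$, consider the model formed by its internal pairs, with rewards $\tilde q_i^k-H_i^kg$. If $\lambda_E(g)<0$, some $i_0\in E$ has an external pair with $s_{i_0}^k=0$. In that case add to the model a self-loop of reward 0 at $i_0$.

In either case, all subchains of the model have mean reward at most 0, and one has mean reward 0. That subchain can be reached from every state of $E$, so it is the only subchain of some policy. By (F), the optimality equation of the model has a solution $v$, which we normalize at the root.

At the resulting point $(g,v)$, all $s_i^k$ are non-negative and at least one of each colour vanishes. By the choice of $(\tilde q,b)$, it is a full vertex. Distinct $g$ give distinct vertices. □

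THEOREM 5.3. *(Maximal Number of Gain Vectors.) Let $P$ and $H$ be arbitrary as in section I, and let $q$ be generic. Then $\mathcal S$ has exactly $|G|$ components, and:*

(a) $|G|\le B\le\prod_{i\in I}2\sqrt{m_i-1}$.

(b) *$|G|\le2^{M/2}-1$ if $M$ is even, and $|G|\le2^{(M-1)/2}$ if $M$ is odd. For every $M\ge1$, some $P$ and $H$ give equality on a non-empty open set of rewards.*

(c) *If all $m_i=m\ge2$, then $|G|\le(4m-4)^{N/2}$. For even $N$ and every $\varepsilon>0$, some such system with $\theta\le\frac12+\varepsilon$ has $|G|\ge(2m-1)^{N/2}$ on a non-empty open set of rewards.*

PROOF. The statement on components follows from lemma 2.2 and the finiteness of $G$.

(a) Combine lemmas 5.1 and 5.2, and note that every term of (5.1) is at most $\sqrt{a(I)}$.

(b) Let $M'=\sum_{i\in I}m_i$. Since $m_i-1\le2^{m_i-2}$, the numbers $a(J)$ and $a(I\setminus J)$ are bounded by powers of 2 whose integer exponents sum to $M'-2|I|$. Every term of (5.1) is therefore at most $2^{\lfloor M'/2\rfloor-|I|}$. Hence

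$$B\le2^{\lfloor M'/2\rfloor}\le2^{\lfloor M/2\rfloor}.$$

This proves the bound for odd $M$.

Let $M$ be even, and suppose $|G|=2^{M/2}$. Then $M'=M$, and the term $J=\emptyset$ gives $1=2^{M/2-N}$. So all $m_i=2$, and the family of lemma 5.2 has $2^N$ full vertices. This contradicts lemma 5.1(b).

For sharpness we use absorbing systems. A solution of (2.1) persists under small changes of $q$ if every minimum is attained only once and the minimizing rows are independent. This holds for all solutions listed below.

For $M=2n$ take

$$\min\Big(g_i,\ g_i+2\sum_{j\ne i}g_j-1\Big)=0,\qquad i=1,\dots,n.$$

Each non-empty $J\subseteq\{1,\dots,n\}$ gives a solution, equal to $1/(2|J|-1)$ on $J$ and to 0 elsewhere. This is the familiar count $2^n-1$ of coordination games (cf. QUINT & SHUBIK [14]).

For $M=2n+1$ take states $0,\dots,n$, put $\sigma=g_0+\dots+g_n$, and impose

$$\sigma=0,\qquad\min(g_i,\ \sigma-g_i+1)=0,\quad i=1,\dots,n.$$

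Each $(g_1,\dots,g_n)\in\{0,1\}^n$ gives a solution.

(c) The upper bound follows from (a). For the lower bound take two absorbing states and positive numbers $t_1<\dots<t_{2m}$ close to 1. Each $t_j$ defines an alternative with reward 2 and row $H=(t_j,1/t_j)$. Assign it to state 1 if $j$ is odd and to state 2 if $j$ is even. The leakage is as close to 1/2 as we wish.

For consecutive numbers $t,t'$ in the list, put $g=\frac2{t+t'}(1,\,tt')$. Then

$$t_jg_1+\frac{g_2}{t_j}-2=\frac{2\,(t_j-t)(t_j-t')}{t_j\,(t+t')}.$$

This is non-negative for all $j$ and vanishes for exactly one alternative of each state. We obtain $2m-1$ persistent solutions. Now take $N/2$ disjoint copies. □

REMARK 3. By theorem 4.2(b), for $M\ge6$ at least a quarter of the maximum in (b) is already reached with two leaking states and $\theta$ arbitrarily close to 1/2.

Two questions are left open. We have not determined the exact base in (c), which lies between $2m-1$ and $4m-4$. Nor do we know whether the bound in (b) limits the number of components of $\mathcal S$ for non-generic rewards.
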